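# Resolution and Exactness of the Centroid Sieve for Change-Plane Models with Gaussian Features

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The simple sieve of Wei & Kosorok (2013) consists of the directions joining the two class centroids under each binary labelling of $m$ vertices of the convex hull of the features. It was proposed as a source of starting values. We ask how accurate it is by itself. Suppose that the $n$ feature vectors are standard Gaussian in a fixed dimension $p\ge2$, that the vertices are selected at random, and that $m$ is at least a positive power of $\log n$. We show that the sieve has covering radius $2^{-m/(p-1)+o(m)}$, the best exponent possible for $2^m$ directions. Two sharp thresholds follow. In a change-plane generalized linear model with bounded, nondegenerate regressors, the sieve attains the exact maximum of the likelihood once $m$ passes $(p-1)\log_2n$. It produces every split of the sample by a hyperplane once $m$ passes $(p^2-1)\log_2n$. The full hull passes neither threshold if $p=2$, only the first if $p=3$, and both if $p\ge4$. The main tool is a theorem on the convex sets met by signed sums of random vectors.

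*Some key words:* Centroid method; Change-plane; Convex hull; Gaussian polytope; Random subset sum; Sieve maximum likelihood; Subgroup analysis.

## 1. INTRODUCTION

When a treatment acts differently on the two sides of an unknown hyperplane, the hard part of estimation is the search for the hyperplane. Wei & Kosorok (2013) study a generalized linear model for an outcome $Y$ with linear predictor

$$\eta_\theta=\{\beta_1+(\beta_2-\beta_1)1(\omega^TX\ge\gamma)\}^TZ+\delta^TU. \tag{1}$$

Here $X\in\mathbb R^p$ holds the features, $Z$ and $U$ are regressors, $|\omega|=1$, and $\theta=(\psi,\omega,\gamma)$ with $\psi=(\beta_1,\beta_2,\delta)$.

Their search begins with an unusual construction. They take $m$ vertices of the convex hull of the observed features, label them in every possible way, and record the direction from one class centroid to the other. We call this collection the centroid sieve. Each direction is then replaced by the output of a sliced inverse regression, and their argument for consistency rests on that second step.

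The first step appears not to have been analysed. It ignores the outcome, and it makes about $2^m$ directions from only $m$ dependent points. How finely do these directions cover the sphere, and can a search over them find the maximum likelihood estimator? We answer both questions for standard Gaussian features, the design used in the simulations of Wei & Kosorok (2013).

A difference of centroids is proportional to a signed sum, so the closest earlier work concerns random subset sums. Lueker (1998) showed that the subset sums of $m$ uniform random numbers approximate every point of an interval to within $e^{-cm}$. Becchetti et al. (2022) and Borst et al. (2023) treat vectors, with attention to growing dimension. In fixed dimension, the latter obtain accuracy $e^{-cm}$ with failure probability $e^{-cm}$ for independent log-concave vectors. For the single target zero, sharp orders were found by Karmarkar et al. (1986) and Costello (2009). The analogous covering problem in finite groups goes back to Erdős & Rényi (1965); see Ma & Tang (2026) for a recent lower bound.

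These results leave two obstacles. First, approximating every point of a ball can give angular accuracy no better than order $2^{-m/p}$. To reach $2^{-m/(p-1)}$, the sums must meet long thin sets in all orientations at once. Second, hull vertices are dependent, as are points centred at their own mean. Theorem 1 overcomes both. It applies simultaneously to all convex sets in the unit ball, down to volume $2^{-m+o(m)}$. Its failure probability, $m^{-cm}$, is small enough to absorb the centring and the selection of the vertices.

The statistical benchmark is optimization over all hyperplanes, for which Kang et al. (2022) obtain the rate $n^{-1}$ and a limit law in the linear model. We determine, to first order, how many vertices the centroid sieve needs to reproduce the unrestricted fit exactly.

## 2. METHODOLOGY

### 2·1. *The centroid sieve estimator*

Let $N$ be the number of vertices of the convex hull of $X_1,\ldots,X_n$, and let $k_n$ be a deterministic integer. Put $m=\min(k_n,N)$, so that $k_n=n$ corresponds to using every vertex.

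*Step* 1. Select $m$ of the vertices, $x_1,\ldots,x_m$, uniformly at random.

*Step* 2. For each ordered partition of these points into two nonempty classes, normalize the difference of the centroids, discarding zero vectors. Call the resulting set $\Omega_n$.

*Step* 3. Let $\hat\theta_n$ be any maximizer of the log likelihood $\ell_n(\theta)$ over $\Psi\times\Omega_n\times\mathbb R$, where $\Psi$ is the parameter space for $\psi$.

The set $\Omega_n$ is symmetric about the origin and has fewer than $2^m$ elements. If $\sigma\in\{-1,1\}^m$ has $j$ positive entries, $0<j<m$, and $\bar x_+,\bar x_-$ are the two centroids, then

$$\sum_{i=1}^m\sigma_i(x_i-\bar x)=\frac{2j(m-j)}{m}(\bar x_+-\bar x_-). \tag{2}$$

Thus $\Omega_n$ is the set of directions of the nonzero sums on the left. Its covering radius is $\rho_n=\sup_{|\omega|=1}\operatorname{dist}(\omega,\Omega_n)$.

Throughout, $s=\lceil(m\log m)^{1/2}\rceil$. The positive constants $c$ and $C$ may change from line to line and do not depend on $m$ or $n$. An event holds with high probability if its probability tends to one as $n\to\infty$.

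### 2·2. *Resolution of the sieve*

We begin with independent points.

THEOREM 1 (SIGNED SUMS MEET CONVEX SETS). *Fix $p\ge1$, $A\ge1$ and $a\in(0,1)$. Let $x_1,\ldots,x_m$ be independent random vectors in the unit ball of $\mathbb R^p$ such that*

$$|E\exp(\mathrm i\xi^Tx_j)|\le A|\xi|^{-a}\qquad(\xi\ne0;\ j=1,\ldots,m). \tag{3}$$

*There are constants $c,C,m_0$, depending only on $p,A,a$, for which the following holds with probability at least $1-m^{-cm}$ when $m\ge m_0$. Every convex subset of the unit ball with volume at least $2^{-m+Cs}$ contains $\sum_i\sigma_i(x_i-\bar x)$ for some $\sigma\in\{-1,1\}^m$.*

*Proof.* Lemma 1 in Appendix 1 treats one box and one deterministic centre. Let $C_0$ be its constant. Let $\mathcal B$ be the family of closed rectangular boxes in the unit ball, of any orientation, with volume at least $2^{-m+C_0s}$. For large $m$, all their half-sides are at least $2^{-m}$.

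A box is specified by a fixed number of bounded parameters. Hence $\mathcal B$ contains a $4^{-m}$-net, in Hausdorff distance, with $e^{O(m)}$ members. Take also a $4^{-m}$-net of the unit ball with $e^{O(m)}$ points. Apply Lemma 1 to $y_i=x_i-u$, for each box $Q$ and point $u$ in these nets. Outside an event of probability $e^{O(m)}m^{-cm}$, every such pair admits signs with $\sum_i\sigma_i(x_i-u)\in Q$.

Let $K$ be a convex subset of the unit ball with volume at least $2^{-m+(C_0+1)s}$. By John's ellipsoid theorem, $K$ contains a closed box $B$ with volume at least $c\operatorname{vol}(K)$. The concentric box $B'$ with sides half as long belongs to $\mathcal B$. Choose $Q$ and $u$ in the nets within $4^{-m}$ of $B'$ and $\bar x$, respectively. For the corresponding signs, $\sum_i\sigma_i(x_i-\bar x)$ is within $(m+1)4^{-m}<2^{-m}$ of $B'$. It therefore lies in $B$. □

*Remark* 1. The volume cannot be lowered below order $2^{-m}$, since the ball can be cut into $2^m+1$ slabs of equal volume. The failure probability is optimal up to $c$. Indeed, uniform points on a sphere all fall within $m^{-2}$ of a given point with probability $m^{-O(m)}$, and then every sum has norm at most $2/m$.

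For hull vertices we assume the following.

*Condition* 1. The features are independent $N(0,I_p)$ vectors, with $p\ge2$ fixed.

*Condition* 2. For some $\alpha>0$, $k_n\ge(\log n)^\alpha$ for all large $n$.

We use one published result on random polytopes. Under Condition 1,

$$N/(\log n)^{(p-1)/2}\to\kappa_p\in(0,\infty) \tag{4}$$

in probability, where $\kappa_2=(8\pi)^{1/2}$ and $\kappa_3=4\pi/\sqrt3$. The asymptotic mean is given by Affentranger & Schneider (1992) together with Baryshnikov & Vitale (1994). Convergence in probability follows from the variance bound of Hug & Reitzner (2005).

THEOREM 2 (RESOLUTION). *Under Conditions 1 and 2, with high probability every convex cone with apex at the origin and solid angle at least $2^{-m+Cs}$ contains an element of $\Omega_n$. In particular, with high probability,*

$$c\,2^{-m/(p-1)}\le\rho_n\le2^{-m/(p-1)+Cs}. \tag{5}$$

*Proof.* Let $r_n$ be the radius in Lemma 2 of Appendix 2, let $O=\{i:|X_i|>r_n\}$, and put $M=|O|$. Condition on the norms $|X_1|,\ldots,|X_n|$, which we may suppose satisfy parts (b) and (c) of that lemma.

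The points $X_i/(2r_n)$, $i\in O$, are now independent and uniform on spheres with radii in $[1/2,1]$. The characteristic function of the uniform law on the unit sphere is $O(|\xi|^{-(p-1)/2})$, so (3) holds with $a=1/2$. Call $J\subset O$ exceptional if the conclusion of Theorem 1 fails for its points. A fixed $J$ of size $j\ge m_0$ is exceptional with conditional probability at most $j^{-cj}$.

Put $N_0=\lfloor\kappa_p(\log n)^{(p-1)/2}/2\rfloor$ and $m_*=\min(k_n,N_0)$. Let $\mathcal E$ be the event that $N\ge N_0$ and that every vertex has its index in $O$. By (4) and Lemma 2, $\mathcal E$ holds with high probability.

Given features for which $\mathcal E$ occurs, Step 1 can select $J$ only if $J\subset O$ and $j=|J|\ge m_*$. It does so with probability at most $\binom Nj^{-1}\le(j/N_0)^j$. Given the norms, the probability that $\mathcal E$ occurs and an exceptional set is selected is therefore at most

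$$\sum_{j\ge m_*}\binom Mj\Big(\frac j{N_0}\Big)^jj^{-cj}\le\sum_{j\ge m_*}\Big(\frac{eM}{N_0j^c}\Big)^j.$$

This tends to zero, because $M/N_0\le C(\log\log n)^3$ whereas $m_*$ is at least a positive power of $\log n$.

If the selected set is not exceptional, apply the conclusion of Theorem 1 to the intersection of the unit ball with the interior of the cone. Unless the cone is $\mathbb R^p$, a trivial case, this set excludes the origin. The first assertion now follows from (2).

A spherical cap of radius $r\le1$ generates a convex cone with solid angle between $cr^{p-1}$ and $Cr^{p-1}$. This gives the upper bound in (5). The lower bound holds because fewer than $2^m$ caps of radius $\rho_n$ cover the sphere. □

### 2·3. *Asymptotic results for the estimator*

Write $W=(Z^T,U^T)^T$, and let a subscript zero mark true values.

*Condition* 3. The triples $(X_i,W_i,Y_i)$ are independent and identically distributed. Given $(X,W)$, the outcome has density $\exp\{\eta y-b(\eta)\}$ in a nondegenerate exponential family, with $\eta=\eta_{\theta_0}$.

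*Condition* 4. The set $\Psi$ is compact and contains $\psi_0$, and $W$ is bounded. All values of (1) lie in a compact interval interior to the natural parameter space.

*Condition* 5. We have $\beta_{1,0}\ne\beta_{2,0}$, and $E(WW^T\mid X)\ge\lambda I$ almost surely for some $\lambda>0$.

As the hyperplane is identified only up to orientation, we measure error by

$$\Delta(\theta)=\min_{\epsilon=\pm1}\{|\epsilon\omega-\omega_0|+|\epsilon\gamma-\gamma_0|\}.$$

We call the sieve *exact* if $\hat\theta_n$ also maximizes $\ell_n$ when $\omega$ ranges over the whole sphere. A *split* is a set of the form $\{i:\omega^TX_i\ge\gamma\}$. The likelihood depends on the hyperplane only through its split.

THEOREM 3 (RATE AND EXACTNESS). *Assume Conditions 1–5 and fix $\varepsilon>0$.*

(a) *With high probability,*
$$m^{-1}2^{-m/(p-1)}\le\Delta(\hat\theta_n)\le2^{-m/(p-1)+Cs}+Cn^{-1}\log n.$$

(b) *If $m\ge(p-1+\varepsilon)\log_2n$ with high probability, then with high probability the sieve is exact.*

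(c) *If $m\le(p-1-\varepsilon)\log_2n$ with high probability, then with high probability it is not exact.*

*Proof.* Some $\omega\in\Omega_n$ lies within $\rho_n$ of $\omega_0$, and $\ell_n(\hat\theta_n)\ge\ell_n(\psi_0,\omega,\gamma_0)$. Lemma 3 in Appendix 2 and (5) give the upper bound in (a). Applied with $\omega=\omega_0$, the same lemma shows that with high probability

$$\Delta(\tilde\theta)\le Cn^{-1}\log n\quad\text{for every unrestricted maximizer }\tilde\theta. \tag{6}$$

Given $m$, the law of $\Omega_n$ is invariant under rotations. Averaging over rotations gives, for any fixed unit vector $u$,

$$\operatorname{pr}\{\operatorname{dist}(u,\Omega_n)\le r\mid m\}\le C2^mr^{p-1}. \tag{7}$$

Taking $u=\omega_0$ proves the lower bound in (a). Under the hypothesis of (c), that lower bound exceeds the right side of (6), which proves (c).

For (b), we show that the split of an unrestricted maximizer is produced by a direction in $\Omega_n$. Every direction produces the two trivial splits, so suppose that both classes are nonempty. Let $\mu>0$ be the distance between their convex hulls. We may assume that $\max_i|X_i|\le\log n$. By (5), $\rho_n\le n^{-1-\varepsilon'}$ for some $\varepsilon'>0$. By Lemma 4(a), it is enough to prove that with high probability

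$$\mu\ge n^{-1}(\log n)^{-C}. \tag{8}$$

Put $h=n^{-1}(\log n)^3$ and consider the slab $\{x:|\omega_0^Tx-\gamma_0|\le h\}$. With high probability it contains between $p+1$ and $(\log n)^4$ observations. Condition on their indices, and replace the coordinate $\omega_0^Tx$ by $(\omega_0^Tx-\gamma_0)/h$. The transformed points are independent, with density at most a constant times the standard Gaussian density. Let $D$ be the determinant defined before Lemma 4. By Lemma 4(c) and a union bound, with high probability any $p+1$ observations in the slab satisfy

$$D\ge h(\log n)^{-4(p+1)-1}. \tag{9}$$

Suppose that $\mu\le1/n$, since otherwise (8) holds. The bisecting hyperplane in Lemma 4 produces the maximizing split, so it too satisfies (6). The points supplied by Lemma 4(b) are within $1/n$ of this hyperplane and hence lie in the slab. Complete them to $p+1$ observations in the slab. Lemma 4(b) and (9) then give (8). □

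*Remark* 2. Inequality (7) does not use Condition 2. It shows that the centroid sieve estimator is inconsistent when $m$ is bounded.

## 3. EXTENSION TO ARBITRARY OUTCOMES

Call the sieve *complete* if every split is produced by some $\omega\in\Omega_n$ and $\gamma\in\mathbb R$. A complete sieve loses nothing for any criterion that depends on the hyperplane through its split, whatever the outcomes may be. Examples are the partial likelihood for censored survival times, misspecified likelihoods, and models in which features also serve as regressors.

THEOREM 4 (COMPLETENESS). *Assume Conditions 1 and 2 and fix $\varepsilon>0$.*

(a) *If $m\ge(p^2-1+\varepsilon)\log_2n$ with high probability, then with high probability the sieve is complete.*

(b) *If $m\le(p^2-1-\varepsilon)\log_2n$ with high probability, then with high probability it is not complete.*

*Proof.* By Lemma 4(c), with high probability any $p+1$ observations have $D\ge n^{-(p+1)}/\log n$. Lemma 4(b) then gives $\mu\ge n^{-(p+1)}(\log n)^{-C}$ for every nontrivial split. Under the hypothesis of (a), (5) gives $\rho_n\le n^{-(p+1)-\varepsilon'}$ for some $\varepsilon'>0$. Part (a) follows from Lemma 4(a).

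For (b), we find a split that nearly determines its direction. Fix a regular $(p-1)$-dimensional simplex with centroid $v_0=0$ and vertices $v_1,\ldots,v_p$ of norm $1/2$. Put $t=n^{-(p+1)}\log n$. Call $(z_0,\ldots,z_p)$ flat if $|z_i-v_i|\le\tau$ for all $i$ and $z_0$ is within $t$ of the hyperplane through $z_1,\ldots,z_p$.

We take the constant $\tau$ so small that the balls about the $v_i$ are disjoint and lie in the unit ball. We also require two properties of any points $z_i$ in these balls. Any $p$ of them span a simplex of $(p-1)$-dimensional volume at least $c$. Also, the convex hull of $z_1,\ldots,z_p$ contains a $(p-1)$-dimensional ball of radius $c$ about the projection $z_0'$ of $z_0$ onto their hyperplane. Both properties hold for small $\tau$ by continuity.

A Gaussian tuple is flat with probability at least $ct$, as one sees by first placing $z_1,\ldots,z_p$ very close to $v_1,\ldots,v_p$. Given any $p$ of its members, it is flat with probability at most $Ct$. This is because flatness forces $D\le Ct$, so the remaining member lies within $Ct$ of the hyperplane through the others.

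Let $F$ count the flat tuples of distinct observations. Then $E(F)\asymp n^{p+1}t=\log n$. A set of observations has at most one flat ordering, and there are $O(n^{2p+1})$ pairs of tuples whose index sets overlap without being equal. Hence
$$\operatorname{var}(F)\le E(F)+Cn^{2p+1}t^2=o\{(EF)^2\}.$$
With high probability there is a flat tuple. Take the first in lexicographic order, and let $u$ be a unit normal to the hyperplane through $z_1,\ldots,z_p$.

The tuple is almost surely affinely independent, so some split contains $z_0$ and none of $z_1,\ldots,z_p$. Suppose that $\omega$ produces this split, and let $\omega'$ be its projection onto $u^\perp$. Since $\omega^Tz_0>\omega^Tz$ throughout the ball about $z_0'$,

$$c|\omega'|\le\omega^T(z_0-z_0')\le t.$$

Thus $\omega$ is within $Ct$ of $u$ or $-u$.

By Lemma 2, with high probability the hull is unchanged if the observations in the unit ball are deleted. We may therefore replace the sieve by the one built from the other observations. Given the indices and values of the observations in the unit ball, $u$ is fixed and the law of this sieve is invariant under rotations. As in (7), the probability that $m\le(p^2-1-\varepsilon)\log_2n$ and that the sieve comes within $Ct$ of $\pm u$ is at most

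$$Cn^{p^2-1-\varepsilon}t^{p-1}=Cn^{-\varepsilon}(\log n)^{p-1}\to0.\qquad\square$$

COROLLARY 1 (THE FULL HULL). *Assume Conditions 1 and 3–5, and let the sieve use all $N$ vertices.*

(a) *If $p=2$, then with high probability the sieve is not exact, and*
$$\Delta(\hat\theta_n)=2^{-\{1+o_P(1)\}(8\pi\log n)^{1/2}}.$$

(b) *If $p=3$, then with high probability the sieve is exact but not complete.*

(c) *If $p\ge4$, then with high probability the sieve is complete. This part needs only Condition 1.*

*Proof.* By (4), $N/\log_2n$ tends in probability to zero if $p=2$ and to infinity if $p\ge4$. If $p=3$, the limit is $4\pi(\log2)/\sqrt3\approx5.03$, which lies between $p-1=2$ and $p^2-1=8$. Apply Theorems 3 and 4. □

## 4. DISCUSSION

For Gaussian features, each additional vertex supplies asymptotically $1/(p-1)$ bits of angular precision, and no set of directions of the same size does better. The limiting factor is the supply of vertices. In the plane the hull is large enough for consistency but too small for any polynomial rate. Three is the first dimension in which it suffices for exact maximum likelihood.

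The planar shortage is easily repaired. Observations that fall in the unit ball have a density of bounded variation, so they satisfy (3). By Theorem 1, the first $\lceil(p-1+\varepsilon)\log_2n\rceil$ of them give a sieve obeying (5). The proof of Theorem 3(b) uses nothing else about the sieve, so this variant is exact with high probability in every fixed dimension $p\ge2$.

We claim no computational saving. At the threshold for exactness there are about $n^{p-1}$ directions, each with $n$ cutpoints, which matches the number of splits. The results are asymptotic, and the constants are too large to guide the choice of $m$ in small samples. We have not treated growing $p$, nor shown that the correction of order $(m\log m)^{1/2}$ in (5) is necessary.

## APPENDIX 1

The proof below first covers most of a ball by a mean-square argument and then spends a few reserved vectors on the remainder. This two-stage plan is due to Erdős & Rényi (1965). Fourier methods for related problems appear in Hoberg & Rothvoss (2019) and Borst et al. (2023), and the rounding in Step 4 is that of Bárány & Grinberg (1981). Step 2 is what combines the optimal exponent with the small failure probability.

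LEMMA 1. *Let $y_1,\ldots,y_m$ be independent, have norm at most 2, and satisfy (3). There are constants $c,C_0,m_0$, depending only on $p,A,a$, with the following property. If $m\ge m_0$ and $Q$ is a fixed closed rectangular box in the unit ball with $\operatorname{vol}(Q)\ge2^{-m+C_0s}$, then*
$$\operatorname{pr}\Big(\sum_i\sigma_iy_i\notin Q\text{ for all }\sigma\in\{-1,1\}^m\Big)\le m^{-cm}.$$

*Proof.* Fix an integer $q>p/a$, and put
$$C_0=q+4,\qquad R=1+2q(p+2),\qquad m'=m-qs,\qquad j_0=\lceil m/2\rceil.$$
We take $m$ large throughout. Write $Q=z+Q_0$, where $Q_0$ is centred at the origin and has half-sides $h_1,\ldots,h_p$. Then $|z|\le1$, $Q_0$ lies in the unit ball, and $\min_lh_l\ge\prod_lh_l\ge2^{-m}$. In the axes of the box, the uniform law on $Q_0$ has characteristic function $\phi(\xi)=\prod_l\sin(h_l\xi_l)/(h_l\xi_l)$.

Let $\mathcal A=\{\xi:R^{-1}<|\xi|\le8^m\}$ and define

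$$G_j(\xi)=\prod_{i\le j}\cos^2(\xi^Ty_i),\qquad F_j=\sup_{\mathcal A}G_j,\qquad I_j=\int_{\mathcal A}G_j\phi^2\,d\xi.$$

Both $F_j$ and $I_j$ are nonincreasing in $j$. By Plancherel's theorem, $I_0\le(2\pi)^p/\operatorname{vol}(Q)$.

*Step* 1. We show that $F_{j_0}\le2^{-3s}$ outside an event of probability $m^{-cm}$.

Put $t=m^{-1/6}$ and $J=\lfloor1/t\rfloor$. The Fejér kernel
$$\Big(\frac{\sin Jv}{J\sin v}\Big)^2=\frac1J\sum_{|l|<J}\Big(1-\frac{|l|}J\Big)e^{2\mathrm ilv}$$
is nonnegative, and is at least $4/\pi^2$ when $|\sin v|\le t$. Taking expectations and using (3), we obtain for $\xi\in\mathcal A$

$$\operatorname{pr}\{|\sin(\xi^Ty_i)|\le t\}\le\frac CJ\Big(1+\sum_{l=1}^{J}l^{-a}\Big)\le Ct^a.$$

The probability that this event occurs for at least half of the indices $i\le j_0$ is at most $2^{j_0}(Ct^a)^{j_0/2}\le m^{-cm}$. Take a union bound over a $t/4$-net of $\mathcal A$ with $e^{O(m)}$ points. Outside the resulting event, each $\xi\in\mathcal A$ has $|\sin(\xi^Ty_i)|>t/2$ for at least $m/4$ indices $i\le j_0$. Then $F_{j_0}\le\exp(-m^{2/3}/16)\le2^{-3s}$.

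*Step* 2. We show that $I_{m'}\le2^{-2s}$ outside an event of probability $m^{-cm}$.

Call an index $j\le m'$ active if $I_{j-1}>2^sF_{j-1}$. This depends only on $y_1,\ldots,y_{j-1}$. For an active index, let $\nu_j$ be the probability measure on $\mathcal A$ with density $G_{j-1}\phi^2/I_{j-1}$. This density is at most $2^{-s}$, and

$$\frac{I_j}{I_{j-1}}=\frac{1+\zeta_j}2,\qquad\zeta_j=\int\cos(2\xi^Ty_j)\,d\nu_j(\xi).$$

Let $\phi_j$ be the characteristic function of $y_j$. Splitting the integral at $|\xi-\xi'|=r$ gives

$$E(\zeta_j^2\mid y_1,\ldots,y_{j-1})\le\iint|\phi_j(2\xi-2\xi')|\,d\nu_j(\xi)\,d\nu_j(\xi')\le Cr^p2^{-s}+Ar^{-a}.$$

With $r=2^{s/(2p)}$, the right side is at most $C2^{-as/(2p)}$.

Call $j$ bad if it is active and $\zeta_j>1/m$. By Markov's inequality and successive conditioning, the probability of at least $s$ bad indices is at most

$$2^m\{Cm^22^{-as/(2p)}\}^s\le m^{-cm},$$

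since $s^2\ge m\log m$.

Suppose that fewer than $s$ indices are bad and that $F_{j_0}\le2^{-3s}$. Each active index that is not bad multiplies $I$ by at most $(1+1/m)/2$. A run of $l$ active indices therefore multiplies it by at most $e2^{s-l}$. There are three cases.

(i) If all indices are active, then $I_{m'}\le e2^{s-m'}I_0\le C2^{-3s}$.

(ii) If some $j>j_0$ is inactive, then $I_{m'}\le I_{j-1}\le2^sF_{j_0}\le2^{-2s}$.

(iii) Otherwise some $j\le j_0$ is inactive and all indices after $j_0$ are active. Then $I_{j_0}\le2^s$, so $I_{m'}\le e2^{2s-(m'-j_0)}$.

In each case $I_{m'}\le2^{-2s}$.

*Step* 3. Fix $y_1,\ldots,y_{m'}$ for which $I_{m'}\le2^{-2s}$. Define

$$f(x)=\frac{2^{-m'}}{\operatorname{vol}(Q)}\sum_{\sigma\in\{-1,1\}^{m'}}1\Big(x-\sum_{i\le m'}\sigma_iy_i\in Q_0\Big),\qquad V=\{x:|x|\le R,\ f(x)=0\}.$$

We show that $\operatorname{vol}(V)\le2^{-s}$. The Fourier transform of $f$ is $\hat f(\xi)=\phi(\xi)\prod_{i\le m'}\cos(\xi^Ty_i)$. The low-frequency part of $f$ is

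$$g(x)=(2\pi)^{-p}\int_{|\xi|\le1/R}\hat f(\xi)\cos(\xi^Tx)\,d\xi.$$

If $|x|\le R$ and $|\xi|\le1/R$, then $\phi(\xi)$, $\cos(\xi^Tx)$ and each $\cos(\xi^Ty_i)$ are at least $\cos1>1/2$. The integrand is thus positive. If moreover $|\xi|\le m^{-1/2}/2$, then
$$\prod_{i\le m'}\cos(\xi^Ty_i)\ge1-\tfrac12\sum_{i\le m'}(\xi^Ty_i)^2\ge\tfrac12.$$
Hence $g(x)\ge cm^{-p/2}$ for $|x|\le R$.

If $|\xi|>8^m$, some coordinate of $\xi$ exceeds $p^{-1/2}8^m$ in absolute value. Consequently

$$\int_{|\xi|>8^m}\phi^2\,d\xi\le C8^{-m}\Big(\prod_lh_l\Big)^{-1}\sum_lh_l^{-1}\le C2^{-m}.$$

Plancherel's theorem now gives $\int(f-g)^2\le C(I_{m'}+2^{-m})\le C2^{-2s}$. Therefore $\operatorname{vol}(V)\le Cm^p2^{-2s}\le2^{-s}$.

*Step* 4. Divide the remaining $qs$ vectors into $s$ blocks of size $q$, with sums $w_1,\ldots,w_s$. These are independent of one another and of $V$, and $|w_l|\le2q$. Since $aq>p$, Fourier inversion and (3) show that each $w_l$ has a density bounded by $C$.

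For $\epsilon\in\{-1,1\}^s$, put $T(\epsilon)=\sum_l\epsilon_lw_l$ and $T_l(\epsilon)=T(\epsilon)-2\epsilon_lw_l$. An extreme point of $\{v\in[-1,1]^s:\sum_lv_lw_l=0\}$ has at most $p$ coordinates in $(-1,1)$. Rounding these to the nearest signs gives an $\epsilon$ with $|T(\epsilon)|\le2qp$. For this $\epsilon$ we have $|z-T_l(\epsilon)|\le R$ for every $l$.

Each $T_l(\epsilon)$ is a signed sum of the reserved vectors. If $f\{z-T_l(\epsilon)\}>0$ for some $l$, then a signed sum of all $m$ vectors lies in $z-Q_0=Q$. Failure therefore requires that, for some $\epsilon$, all $s$ points $z-T_l(\epsilon)$ belong to $V$.

For fixed $\epsilon$, the linear map from $(w_1,\ldots,w_s)$ to $\{T_1(\epsilon),\ldots,T_s(\epsilon)\}$ has absolute determinant $\{(s-2)2^{s-1}\}^p\ge1$. Its image thus has joint density at most $C^s$. The conditional probability of failure is at most
$$2^sC^s\operatorname{vol}(V)^s\le(2C)^s2^{-s^2}\le m^{-cm}.$$
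Adding the exceptional probabilities from Steps 1 and 2 completes the proof. □

## APPENDIX 2

LEMMA 2. *Under Condition 1, there are deterministic $r_n\sim(2\log n)^{1/2}$ such that with high probability:*

(a) *the closed ball of radius $r_n$ about the origin is interior to the convex hull of the sample;*

(b) $\max_i|X_i|\le2r_n$*;*

(c) *at most $(\log n)^{(p-1)/2}(\log\log n)^3$ observations have norm exceeding $r_n$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. Put $L=\log n$, define $t$ by $n\{1-\Phi(t)\}=(\log L)^2$, and let $r_n=t-2/t$. Then $t\sim(2L)^{1/2}$. With high probability $\max_i|X_i|\le3t/2$, which gives (b).

Take a $t^{-2}$-net of the unit sphere with $O(L^{p-1})$ points. The probability that $\max_iu^TX_i\le t$ for some $u$ in the net is at most $CL^{p-1}\exp\{-(\log L)^2\}$, which tends to zero. With high probability, then, every unit vector $v$ has $\max_iv^TX_i\ge t-3/(2t)>r_n$. This gives (a).

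Finally, the usual Gaussian tail estimates give
$$n\operatorname{pr}(|X|>r_n)\le Cnt^{p-2}e^{-t^2/2}\le Ct^{p-1}(\log L)^2,$$
and (c) follows from Markov's inequality. □

The next lemma is a routine likelihood bound in the manner of Wong & Shen (1995).

LEMMA 3. *Under Conditions 1 and 3–5, the following holds with high probability. For every unit vector $\omega$ with $|\omega-\omega_0|\le c$, and every $\theta$ with $\ell_n(\theta)\ge\ell_n(\psi_0,\omega,\gamma_0)$,*
$$\Delta(\theta)\le C(|\omega-\omega_0|+n^{-1}\log n).$$

*Proof.* Put $d(\theta)=E(\eta_\theta-\eta_{\theta_0})^2$ and $\Lambda(\theta)=\ell_n(\theta)-\ell_n(\theta_0)$. We first show that with high probability, for all $\theta$,

$$-Cnd(\theta)-C\log n\le\Lambda(\theta)\le-cnd(\theta)+C\log n. \tag{A1}$$

Write $\eta_0=\eta_{\theta_0}$ and $v=\eta_\theta-\eta_0$. Given $(X,W)$, the log likelihood ratio of one observation has cumulant generating function
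$$t\mapsto b(\eta_0+tv)-b(\eta_0)-t\{b(\eta_0+v)-b(\eta_0)\}.$$
By Condition 4, this is at most $-cv^2$ at $t=1/2$, and at most $Cv^2$ at $t=-\tau$ for a small constant $\tau>0$. As $v$ is bounded,
$$Ee^{\Lambda(\theta)/2}\le e^{-cnd(\theta)},\qquad Ee^{-\tau\Lambda(\theta)}\le e^{Cnd(\theta)}.$$
Markov's inequality gives (A1) simultaneously on any fixed set of $n^{O(1)}$ parameter values.

Let these values $\theta_j=(\psi_j,\omega_j,\gamma_j)$ combine an $n^{-1}$-net of $\Psi$ with $n^{-3}$-nets of the sphere and of $[-n,n]$. Put
$$B_j=\{x:|x|\ge n\text{ or }|\omega_j^Tx-\gamma_j|\le2n^{-2}\},$$
so that $\operatorname{pr}(X\in B_j)\le1/n$. For each $\theta$ there is a $j$ such that $|\psi-\psi_j|\le1/n$ and the two halfspaces agree outside $B_j$. Then $|d(\theta)-d(\theta_j)|\le C/n$ and
$$|\Lambda(\theta)-\Lambda(\theta_j)|\le C\sum_i(1+|Y_i|)\{n^{-1}+1(X_i\in B_j)\}.$$
Since $|Y|$ has a uniformly bounded conditional exponential moment, the last sum, $S_j$ say, satisfies $Ee^{cS_j}\le(1+C/n)^n\le C$. Hence $\max_jS_j\le C\log n$ with high probability, and (A1) follows.

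We next compare $d$ with $\Delta$. Let $P$ be the law of $X$, and let $H$ and $H_0$ be the halfspaces of $\theta$ and $\theta_0$. Each of $\beta_1,\beta_2$ is at least $|\beta_{1,0}-\beta_{2,0}|/2$ away from one of the two true coefficient vectors. By Condition 5,

$$d(\theta)\ge c\sum_{G\in\{H,H^c\}}\min\{P(G\cap H_0),P(G\cap H_0^c)\}.$$

The sum equals one of $P(H_0)$, $P(H_0^c)$, $P(H\triangle H_0)$ and $P(H^c\triangle H_0)$. If $d(\theta)$ is small, then $P(H\triangle H_0)\le Cd(\theta)$, after reversing the orientation of $H$ if necessary.

Write $(\omega_1,\gamma_1)$ for the parameters of $H$ so oriented. We have $|\Phi(\gamma_1)-\Phi(\gamma_0)|\le P(H\triangle H_0)$, whence $|\gamma_1-\gamma_0|\le Cd(\theta)$. Moreover, for every unit vector $u$,

$$c|u-\omega_0|\le P[\{x:u^Tx\ge\gamma_0\}\triangle H_0]\le C|u-\omega_0|. \tag{A2}$$

To see this, use polar coordinates in a plane containing $u$ and $\omega_0$. On each circle the two halfspaces cut arcs of a common angular length $l$, offset by the angle $\vartheta$ between $u$ and $\omega_0$. Their symmetric difference has angular length $2\min(\vartheta,l,2\pi-l)$, and integrating over the radius gives (A2). It follows that $\Delta(\theta)\le Cd(\theta)$ whenever $d(\theta)$ is small.

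Finally, (A2) gives $d(\psi_0,\omega,\gamma_0)\le C|\omega-\omega_0|$. By (A1), any $\theta$ as in the statement has $d(\theta)\le C(|\omega-\omega_0|+n^{-1}\log n)$. The lemma follows. □

For $p+1$ points in $\mathbb R^p$, put $D(z_0,\ldots,z_p)=|\det(z_1-z_0,\ldots,z_p-z_0)|$. This does not depend on their order.

LEMMA 4. *Suppose that $\max_i|X_i|\le B$. For a nontrivial split, let $\mu$ be the distance between the convex hulls of its two classes, and let $\Pi$ be the perpendicular bisector of a shortest segment between these hulls.*

(a) *The hyperplane $\Pi$ produces the split. If $\rho_n<\mu/(2B)$, so does a hyperplane with direction in $\Omega_n$.*

(b) *There is a set of at most $p+1$ observations, each at distance $\mu/2$ from $\Pi$, such that any $p+1$ observations containing this set have $D\le p\mu(2B)^{p-1}$.*

(c) *For independent standard Gaussian vectors $z_0,\ldots,z_p$, we have $\operatorname{pr}(D\le t)\le Ct$ for all $t>0$.*

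*Proof.* The two classes lie on opposite sides of $\Pi$, at distance at least $\mu/2$. Keeping the cutpoint fixed and moving the unit normal by less than $\mu/(2B)$ leaves every observation on its own side. This proves (a).

The endpoints of the shortest segment are convex combinations of observations at distance exactly $\mu/2$ from $\Pi$. The weights satisfy $p+1$ linear equations: they sum to one in each class, and the two combinations have the same projection onto $\Pi$. A basic nonnegative solution has at most $p+1$ nonzero weights, and the difference $v$ of its two combinations has norm $\mu$.

Complete the support of this solution to $z_0,\ldots,z_p$. Number the points so that $z_1$ has weight $w\ge1/p$ in one class and $z_0$ belongs to the other. Then $v$ is a linear combination of the vectors $z_i-z_0$ in which $z_1-z_0$ has coefficient $\pm w$. By Hadamard's inequality,
$$wD=|\det(v,z_2-z_0,\ldots,z_p-z_0)|\le\mu(2B)^{p-1},$$
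which proves (b).

In (c), Gram–Schmidt orthogonalization shows that $D$ is distributed as $(p+1)^{1/2}\prod_{j=1}^p\chi_j$, where the $\chi_j$ are independent chi variables with $j$ degrees of freedom. The density of $\chi_1$ is bounded, and $E(\chi_j^{-1})<\infty$ for $j\ge2$. Conditioning on $\chi_2,\ldots,\chi_p$ gives the result. □
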